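\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\diff}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\Var}{\operatorname{Var}}

\title{Separating drift from growth in cross-sectional data:\\ critical dimensions four and eight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Snapshots of a dividing cell population are usually analysed through their mean density, which cannot tell a time-dependent drift from growth. We show that in high dimension the snapshots themselves can. We study branching diffusions on the $d$-dimensional torus with known diffusivity and arbitrary smooth, time-dependent drift, division and death rates. From one unlabelled snapshot of a large population, the division rate is consistently estimable if and only if $d\ge4$. The drift, up to a finite-dimensional ambiguity, is consistently estimable if and only if $d\ge8$. For $d\ge8$, a model without symmetry is distinguished from any other model by one suitably timed snapshot, whereas for $d\le7$ every model has a competitor that no fixed number of snapshots can consistently reject. For constant or generic diffusivity we classify completely what a snapshot determines: every four dimensions reveal one more time derivative of the dynamics. An explicit count of close pairs of cells attains the optimal rates. No lineage information, autonomy or gradient structure is used.
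\end{abstract}

\section{Introduction}

Sequencing a cell destroys it, so a single-cell time course is a series of unlinked snapshots. From these one would like to learn how cells move through state space and where they divide and die. The two effects are easily confused, since a state can fill up because cells arrive there or because the cells already there multiply. Zhang, Maddu, Qiu and Chard\`es \cite{upfi} proposed unbalanced probability flow inference to fit both. They also proved, for Ornstein-Uhlenbeck processes with quadratic fitness, that drift can be traded for growth without changing the density. They concluded that an accurate separation should not be expected when both depend on time, and recommended assuming autonomy.

This argument, like the earlier limits of \cite{weinreb}, concerns the mean density. However, the model of \cite{upfi} is a branching process, and its snapshots are not independent samples from their mean. They contain sisters, born at the same state, which have not yet diffused apart. The number of close sister pairs records the division rate, and their orientation records the stretching caused by the drift. Sisters carry no label, and among $N$ cells only a fraction of order $1/N$ of the pairs are related. In this paper we determine when this signal can be read and how much it says. The answer depends sharply on the dimension of the state space.

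\paragraph{Branching population model}
States lie in $\T=\R^d/\mathbb Z^d$ and times in $[0,T]$. Cells move independently according to
\[
 \diff X_t=v_t(X_t)\,\diff t+\sqrt{2D_t(X_t)}\,\diff B_t .
\]
A cell dies at rate $\mu_t(X_t)$, and at rate $b_t(X_t)$ it is replaced by two daughters at its current state. The founders form a Poisson process of intensity $N\rho_0$. The mean density is then $N\rho_t$, where
\begin{equation}\label{eq:fp}
 \partial_t\rho=\nabla^2:(D\rho)-\nabla\cdot(v\rho)+g\rho,\qquad g=b-\mu .
\end{equation}
The diffusivity $D_t(x)$ is smooth, positive definite and, as in \cite{upfi}, known. A \emph{model} is a smooth quadruple $\theta=(\rho_0,v,b,\mu)$ with $\rho_0>0$, $b>0$ and $\mu\ge0$. Compactness of a set of models refers to the $C^\infty$ topology. Primes mark the objects of a second model $\theta'$.

\paragraph{Problem statement}
A \emph{snapshot} $\eta$ at time $t$ records the state of each living cell independently with a fixed known probability $p\in(0,1]$. It records nothing else. We write $P^N_{\theta,t}$ for its law and let $N\to\infty$. Different snapshots come from independent populations.

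Two models are \emph{separated} at $t$ if there are events $A_N$ with $P^N_{\theta,t}(A_N)\to0$ and $P^N_{\theta',t}(A_N)\to1$. They are \emph{contiguous} at $t$ if, for every sequence of events, $P^N_{\theta,t}(A_N)\to0$ is equivalent to $P^N_{\theta',t}(A_N)\to0$. A quantity on which two contiguous models differ cannot be estimated consistently. Contiguity passes to finite products, so a fixed number of replicates does not help. We ask which pairs of models are separated and which are contiguous.

\paragraph{Related work}
Identifiability results for snapshot data restrict the dynamics so that the marginals suffice. Without growth, they assume a gradient drift \cite{lavenant,guan} or autonomous coefficients \cite{nguyen,yuli}. With growth, the marginals see at most the difference $b-\mu$ \cite{nguyen,elysium}, and for time-dependent coefficients they do not determine even that \cite{upfi}. Other approaches add genealogical data, through lineage tracing \cite{ventre} or correlations between known relatives \cite{hormoz}. Even a known genealogy leaves time-dependent birth and death rates undetermined \cite{louca}, and a spatial version of the invariant of \cite{louca} appears in Table~\ref{tab:main}. Unlabelled branching diffusions are studied in \cite{hammer}, where one population is observed repeatedly at high frequency. Second-order statistics of a snapshot are used in \cite{schlicke} to identify a parametric linear reaction-diffusion system.

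That reproduction causes spatial pair correlations is well known \cite{young}, as are the moment formulas that we start from \cite{koralov,harris}. The closest statistical phenomenon occurs for Gaussian Mat\'ern fields on a fixed domain, where range and variance can be separated only from dimension four on \cite{anderes,bolin}. The square-integrability criterion in Theorem~\ref{thm:class} is modelled on the Feldman-H\'ajek criterion of that theory. Those results do not apply here, since a snapshot is far from Gaussian at the distances that carry the signal. Our main technical contribution is a proof that groups of three or more cells distinguish no more models than pairs do. To our knowledge, the thresholds, the classification and the rates below are new.

\section{Methodology}

\paragraph{Clones and ancestral lineages}
Fix $t\in(0,T]$. The recorded descendants of one founder form a finite configuration $\gamma$, which we call a \emph{clone}. Let $\nu$ be its law integrated against $\rho_0$. The snapshot is the union of the clones in a Poisson process of intensity $N\nu$. Define the densities $C_n$ by
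\[
 \int\sum_{x_1,\dots,x_n\in\gamma\ \text{distinct}}\varphi(x_1,\dots,x_n)\,\nu(\diff\gamma)=\int_{\T^n}\varphi\,C_n .
\]
Thus $C_1=p\rho_t$, and $NC_2$ is the density of related pairs. In terms of the time $u\in[0,t]$ before the measurement, set
\begin{equation}\label{eq:back}
 a_u=\Big(-v+\frac2\rho\,\nabla\cdot(\rho D)\Big)_{t-u},\qquad
 \kappa_u=\Big(\frac{2b}{\rho}\Big)_{t-u},\qquad
 A_u=D_{t-u}:\nabla^2+a_u\cdot\nabla .
\end{equation}
The operator $A_u$ generates the motion of an ancestral lineage. Let $q(u,x;u',z)$, $u<u'$, be its transition density.

A \emph{ranked tree} $\tree$ on $n$ labelled leaves is a sequence of $n-1$ pairwise mergers. Place leaf $i$ at $(0,x_i)$ and merger $i$ at $(u_i,z_i)$, and put
\begin{equation}\label{eq:tree}
 f_{\tree,u}(x)=\prod_{i=1}^np\rho_t(x_i)\int_{\T^{n-1}}\prod_{i=1}^{n-1}\kappa_{u_i}(z_i)\prod_{\text{edges}}q(\text{child};\text{parent})\,\diff z .
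\end{equation}
The classical moment formula takes the following form after time reversal.

\begin{proposition}[Tree formula]\label{prop:tree}
For every $n\ge1$, $\displaystyle C_n=\sum_\tree\int_{0<u_1<\dots<u_{n-1}<t}f_{\tree,u}\,\diff u$.
\end{proposition}

\paragraph{The short-range structure of sister pairs}
For nearby points $x,y$ we write $X=(x+y)/2$, $\zeta=x-y$ and $\omega=\zeta/|\zeta|$. Throughout the paper,
\[
 m=\lfloor d/4\rfloor .
\]

\begin{proposition}[Pair singularity]\label{prop:pair}
If $d\le3$, then $C_2\in L^2(\T^2)$. If $d\ge4$, there are smooth functions $\Gamma_j$, even in $\omega$, with $\Gamma_0>0$ and
\begin{equation}\label{eq:expansion}
 C_2(x,y)=\sum_{j=0}^{m-1}|\zeta|^{2j+2-d}\,\Gamma_j(X,\omega)+O\big(|\zeta|^{(1-d)/2}\big),
\end{equation}
uniformly on compact sets of models. For $D=I$ and $G_d=\Gamma(d/2-1)/(4\pi^{d/2})$,
\begin{equation}\label{eq:gamma}
 \Gamma_0=G_d\,p^2\,b_t\rho_t,\qquad
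 \Gamma_1=\tfrac18\,\Gamma_0\;\omega^\top\nabla v_t\,\omega+(\text{a function of }X\text{ alone}),
\end{equation}
where the second formula is for $d\ge8$.
\end{proposition}

The thresholds can be guessed from \eqref{eq:expansion}. There are about $N^2r^d$ unrelated pairs within distance $r$, and their number fluctuates by about $Nr^{d/2}$. The $j$th term adds about $Nr^{2j+2}$ pairs. It should therefore be visible at small $r$ when $d>4j+4$, and marginally so when $d=4j+4$.

\paragraph{A pair-counting estimator}
Let $j<m$ and let $\psi(X,\omega)$ be continuous and even in $\omega$. Our target is $\Lambda=\iint\psi\,\Gamma_j\,\diff X\,\diff\omega$. Choose a bounded function $\chi$, zero outside $[1,2)$, such that $\int\chi(s)s^{i-1}\diff s=\mathbf 1_{i=0}$ for all integers $|i|\le2d$. This is possible because the powers of $s$ are linearly independent. Define
\begin{equation}\label{eq:estimator}
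 U_r=\frac1N\sum_{x\ne y\in\eta}H_r(x,y),\qquad
 H_r(x,y)=\psi(X,\omega)\,|\zeta|^{-2j-2}\,\chi(|\zeta|/r),
\end{equation}
where the sum is over ordered pairs. Let $r_N=N^{-1/(d-2)}$. If $d>4j+4$, we take $\widehat\Lambda=U_{r_N}$. If $d=4j+4$, we let $\widehat\Lambda$ be the average of $U_r$ over the radii $r_N,2r_N,4r_N,\dots$ that do not exceed $N^{-1/d}$. The vanishing moments of $\chi$ remove the unrelated pairs and the other terms of \eqref{eq:expansion}, so no density or score has to be estimated.

\section{Results}

All proofs are in the appendix. For a vector field $w$ and a matrix field $M$, write $\Lie_wM=(w\cdot\nabla)M-\nabla w\,M-M\,\nabla w^\top$, where $(\nabla w)_{ik}=\partial_kw_i$. We call $w$ a \emph{conformal field} of $D_t$ if $\Lie_wD_t$ is a scalar function times $D_t$. These are the conformal Killing fields of the metric $D_t^{-1}$. For $d\ge3$ they form a finite-dimensional space, which is zero for generic $D_t$ \cite{beig}. If $D_t$ does not depend on $x$ and $d\ge2$, they are the constant fields (Appendix~\ref{app:main}).

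\paragraph{Identifying drift and growth together}
Let $M_t=\rho_tD_t/b_t$. We call $\theta$ \emph{asymmetric} if, for a dense set of times $t$, the only smooth solution of
\begin{equation}\label{eq:symmetry}
 \Lie_wM_t+(\nabla\cdot w)M_t=0
\end{equation}
is $w=0$. Every solution is a conformal field of $D_t$. So for constant $D$ and $d\ge2$, the condition says only that $b_t/\rho_t$ is not constant along any fixed direction.

\begin{theorem}[Drift and growth separate exactly from dimension eight]\label{thm:ident}\leavevmode
\begin{enumerate}
\item[(a)] Let $\theta$ be asymmetric and let $\theta'\ne\theta$ be any model. There is an open interval of times at which $(C_1,C_2)\ne(C_1',C_2')$. If $d\ge8$, the interval can be chosen so that $\theta$ and $\theta'$ are separated at each of its times.
\item[(b)] If $d\le7$, then for every $\theta$ there is a model $\theta'$ with $v'\ne v$ that is contiguous to $\theta$ at all times. If $\mu>0$, one can take
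\[
 v'=v+\epsilon w,\qquad g'=g+\epsilon\rho^{-1}\nabla\cdot(\rho w)
\]
for any smooth time-dependent field $w$ and any sufficiently small $\epsilon$.
\end{enumerate}
\end{theorem}

The exchange of drift for growth in (b) is the one behind the non-identifiability result of \cite{upfi}. It preserves the mean density in every dimension, but it can be detected from dimension eight on.

\paragraph{Everything that one snapshot determines}
We say that two models \emph{match to order $j$} at $t$ if
\[
 \rho'_t=\rho_t,\qquad \kappa'_u-\kappa_u=O(u^j),\qquad a'_u-a_u=O(u^{j-1})\qquad(u\downarrow0).
\]
Order $0$ means that the densities at $t$ agree. Order $1$ means that the division rates at $t$ agree as well.

A \emph{change of frame} is a smooth family of diffeomorphisms $(\phi_s)_{0\le s\le t}$ such that $\phi_s$ is an isometry of $D_s^{-1}$ and $\phi_t$ is the identity. Replacing every state $X_s$ by $\phi_s(X_s)$ gives a model on $[0,t]$ with the same diffusivity and the same snapshot at $t$. We call $D$ \emph{rigid} at $t$ if every conformal field $w$ of $D_t$ satisfies $\Lie_wD_s=0$ for all $s\le t$. Diffusivities that do not depend on $x$ are rigid, and so are generic ones.

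\begin{theorem}[Classification]\label{thm:class}
Let $t\in(0,T]$. If $d\ge8$, assume that $D$ is rigid at $t$. For any two models, the following are equivalent.
\begin{enumerate}
\item[(i)] They are contiguous at $t$.
\item[(ii)] They are not separated at $t$.
\item[(iii)] $\rho_t'=\rho_t$ and $C_2'-C_2\in L^2(\T^2)$.
\item[(iv)] After a change of frame in $\theta'$, they match to order $\lfloor d/4\rfloor$ at $t$.
\end{enumerate}
Rigidity is needed only for the implication from (iii) to (iv).
\end{theorem}

Table~\ref{tab:main} spells this out for a constant diffusivity. The last quantity in its third row is a spatial form of the pulled diversification rate \cite{louca}. In particular, a single time fixes the growth rate only in this combination. The remaining ambiguity is what the choice of time in Theorem~\ref{thm:ident}(a) removes.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
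Dimension & Complete list of invariants at time $t$\\
\midrule
$d\le3$ & $\rho$\\
$4\le d\le7$ & $\rho,\ b$\\
$8\le d\le11$ & $\rho,\ b,\ \nabla v,\ g-(\partial_t+v\cdot\nabla)\log b$\\
each further $4$ & one more time derivative of $\kappa$ and of $a$, up to change of frame\\
\bottomrule
\end{tabular}
\caption{\textbf{What one snapshot determines when $D$ is constant.} Two models are contiguous at $t$ if the listed quantities agree, and separated otherwise.}\label{tab:main}
\end{table}

\paragraph{Optimal rates and reconstruction}
For $j<m$, let
\[
 \delta_{N,j}=\begin{cases}N^{-\frac{d-4j-4}{2d-4}},&d>4j+4,\\[2pt](\log N)^{-1/2},&d=4j+4.\end{cases}
\]

\begin{theorem}[Rates]\label{thm:rates}
Let $j<m$ and let $N$ be large.
\begin{enumerate}
\item[(a)] On any compact set of models, $\E(\widehat\Lambda-\Lambda)^2\le K\delta_{N,j}^2$ for some constant $K$.
\item[(b)] Let $(\theta_\epsilon)_{0\le\epsilon\le1}$ be a smooth family of models, each matching $\theta_0$ to order $j$ at $t$. Suppose that $\epsilon\mapsto\Lambda(\theta_\epsilon)$ has non-zero derivative at $0$. Then there is a constant $K$ such that every estimator of $\Lambda$ has mean squared error at least $\delta_{N,j}^2/K$ somewhere on this family.
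\end{enumerate}
\end{theorem}

For $j=0$, a family as in (b) is obtained by adding $\epsilon$ times the same non-negative function to $b$ and $\mu$. For $j=1$, one can use the family in Theorem~\ref{thm:ident}(b). Both leave $\rho$ unchanged at all times, so these lower bounds hold even if all marginals are known. When $D=I$, formula \eqref{eq:gamma} shows that the functionals include $\int\varphi\,b_t\rho_t$ for $j=0$, and $\int b_t\rho_t\,\Psi:\nabla v_t$ with $\Psi$ symmetric and trace-free for $j=1$. In dimension $10$, which is used for the experimental data in \cite{upfi}, the two rates are $N^{-3/8}$ and $N^{-1/8}$. Both exponents tend to $-1/2$ as $d$ grows.

\begin{corollary}[Reconstruction]\label{cor:est}
Let $\Theta$ be a compact set of models. The following can be estimated consistently in every $C^k$ norm, uniformly on $\Theta$.
\begin{enumerate}
\item[(a)] For $d\ge4$, the function $b_t$, from one snapshot at $t$.
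\item[(b)] For $d\ge8$, the field $v_t$ modulo conformal fields of $D_t$, from one snapshot at $t$.
\item[(c)] For $d\ge8$, if all models in $\Theta$ are asymmetric, the entire model $(\rho_0,v,b,\mu)$. Here the snapshots are taken at the first $k_N$ terms of a dense sequence of times, and $k_N\to\infty$ arbitrarily slowly.
\end{enumerate}
\end{corollary}

\section{Discussion}

Passing from a branching process to its Fokker-Planck equation loses no consistently estimable quantity when $d\le3$. From dimension four it loses the division rate, and from dimension eight it also loses the information that separates drift from growth. High dimension helps because unrelated cells are rarely close, while sisters always start at the same point. This suggests supplementing losses on marginals with a term that fits short-range pair statistics.

Our conclusions are asymptotic, and we report no experiments. They use exact inheritance of the state, Poisson founders, a fixed sampling fraction and a compact state space. The signal lies at distances of order $N^{-1/(d-2)}$, and we have not treated measurement error or uneven partitioning at division, both of which would blur it. The negative results concern a fixed number of snapshots. By Theorem~\ref{thm:ident}(a), unlimited replication distinguishes asymmetric models in low dimension too. Finally, we leave open the exact classification for non-rigid diffusivities when $d\ge8$. Theorems~\ref{thm:ident} and~\ref{thm:rates} do cover that case.

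\appendix

\section{General results for branching diffusions}

The letter $K$ denotes constants that may change from line to line. They may depend on $d,D,p,t$, on a moment order and on a compact set containing the models, but never on $N$. We use the standard bound $K\tau^{-d/2}$ for fundamental solutions of uniformly parabolic equations with smooth coefficients over a time $\tau\le T$ \cite{friedman}.

\subsection{Moments of a clone}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Sampling multiplies $C_n$ by $p^n$, so assume $p=1$. Write \eqref{eq:fp} as $\partial_t\rho=L\rho$, and let $G(s,z;s',x)$ be its fundamental solution. The densities $C_n$ obey the usual hierarchy
\[
 \partial_tC_n=\sum_iL_{x_i}C_n+\sum_{i<k}2b(x_i)\,\delta(x_i-x_k)\,C_{n-1}\big((x_l)_{l\ne k}\big),
\]
with $C_n=0$ at time $0$ for $n\ge2$. Iterating Duhamel's formula gives the many-to-few formula \cite{harris}. It is a sum over ranked trees with a factor $G(\text{parent};\text{child})$ on each edge, a factor $2b$ at each internal vertex and a factor $\rho$ at the root.

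The backward equation for $G$, together with \eqref{eq:fp}, shows that $\rho_{t-u'}(z)\,G(t-u',z;t-u,x)$ solves $\partial_{u'}f=A_{u'}^*f$ in the variable $z$. Hence
\begin{equation}\label{eq:reverse}
 q(u,x;u',z)=\rho_{t-u'}(z)\,G(t-u',z;t-u,x)/\rho_{t-u}(x).
\end{equation}
Substitute this on every edge. Each leaf receives a factor $\rho$. Each internal vertex receives $\rho^{-2}$ from the edges to its children, and $\rho$ from the edge to its parent or from the root factor. This gives \eqref{eq:tree}.
\end{proof}

Let $J_n$ be defined like $C_n$, with $\nu$ restricted to clones of exactly $n$ cells.

\begin{lemma}\label{lem:moments}
For every $n\ge1$, we have $C_n\le KJ_n$ and $\int C_{n+1}(x,y)\,\diff y\le KC_n(x)$.
\end{lemma}

\begin{proof}
Consider the histories with exactly $n-1$ divisions and no deaths, in which all cells are recorded. Their contribution to $J_n$ is given by the same forward tree formula, with the potential $b-\mu$ replaced by $-b-\mu$ on every edge and on the stem from time $0$ to the root. The total length is at most $nt$. The Feynman-Kac formula therefore gives $J_n\ge e^{-2nt\|b\|_\infty}C_n$.

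For the second claim, integrate \eqref{eq:tree} over the last leaf. By \eqref{eq:reverse}, $\kappa_u(z)\int p\rho_t(y)q(0,y;u,z)\,\diff y\le K$. The parent $z$ of that leaf can now be integrated out, by the Chapman-Kolmogorov equation or, if it is the root, by $\int q\,\diff z=1$. Integrating its time costs a factor at most $t$. What remains is a tree term of $C_n$.
\end{proof}

\subsection{Facts on Poisson processes}

For a function $F$ of a configuration, let $\Delta_\gamma F(\eta)=F(\eta+\gamma)-F(\eta)$. We write $\Delta_x$ when $\gamma$ is one point. Let $\eta$ be the union of the clones of a Poisson process with finite intensity $N\nu$. We use the following facts \cite[Chapters 12, 18, 19]{last}.
\begin{enumerate}
\item[(P1)] If $\E F^2<\infty$, then $\Var F=\sum_{k\ge1}\frac{N^k}{k!}\int(\E\Delta_{\gamma_1}\cdots\Delta_{\gamma_k}F)^2\,\diff\nu^{\otimes k}$.
\item[(P2)] If $\E F^2<\infty$, then $\Var F\le N\int\E(\Delta_\gamma F)^2\,\nu(\diff\gamma)$.
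\item[(P3)] If $F$ is bounded and $\E_\lambda$ refers to $\nu_\lambda=(1-\lambda)\nu+\lambda\nu'$, then $\frac{\diff}{\diff\lambda}\E_\lambda F=N\int\E_\lambda\Delta_\gamma F\,(\nu'-\nu)(\diff\gamma)$.
\item[(P4)] Let $I_2$ be the compensated double integral of a Poisson process on $\T$ of constant intensity $\ell$. For symmetric $f\in L^2(\T^2)$ and bounded $F$, we have $\E I_2(f)^2=2\ell^2\|f\|_2^2$ and $\E[FI_2(f)]=\ell^2\iint f(x,y)\,\E\Delta_x\Delta_yF\,\diff x\,\diff y$.
\end{enumerate}

\section{The pair singularity}

By Proposition~\ref{prop:tree}, $C_2(x,y)=p^2\rho_t(x)\rho_t(y)c_0(x,y)$, where
\[
 c_u(x,y)=\int_u^t\!\!\int\kappa_r(z)\,q(u,x;r,z)\,q(u,y;r,z)\,\diff z\,\diff r .
\]
In the sense of distributions,
\begin{equation}\label{eq:lyap}
 -\partial_uc_u=(A_u^x+A_u^y)c_u+\kappa_u\,\delta(x-y).
\end{equation}
Lemmas~\ref{lem:symbol} and~\ref{lem:difference} use only this equation, and hold for arbitrary smooth $a$ and $\kappa$.

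We represent a pseudodifferential operator by its midpoint symbol $\sigma(X,\xi)$. Its kernel is smooth off the diagonal, and near the diagonal it equals $(2\pi)^{-d}\int e^{i\zeta\cdot\xi}\sigma(X,\xi)\,\diff\xi$ up to a smooth function. We use three standard facts \cite[Chapter 7]{taylor}. An operator of order $-\ell$ has a square-integrable kernel if $\ell>d/2$. Its kernel is $O(|\zeta|^{\ell-d})$ if $0<\ell<d$. In the latter range, a homogeneous term of degree $-\ell$ contributes, up to a smooth function, its inverse Fourier transform, which is homogeneous of degree $\ell-d$ and smooth for $\zeta\ne0$.

\begin{lemma}\label{lem:symbol}
The function $c_0$ is the kernel of a pseudodifferential operator with symbol $\sigma\sim\sum_{j\ge0}\sigma_j$, where $\sigma_j$ is even and homogeneous of degree $-2j-2$ in $\xi$. The first term is $\sigma_0=\kappa_0/h$, where $h=2\xi^\top D_t\xi$. The operator depends smoothly on smooth parameters, its symbol estimates are uniform on compact sets, and each $\sigma_j$ depends continuously on $(a,\kappa)$.
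\end{lemma}

\begin{proof}
We have $\nabla_x=\nabla_\zeta+\frac12\nabla_X$ and $\nabla_y=-\nabla_\zeta+\frac12\nabla_X$. Expand the coefficients of $A^x_u+A^y_u$ in powers of $\zeta$. On symbols, $\nabla_\zeta$ acts as $i\xi$ and $\zeta$ acts as $i\nabla_\xi$. Equation \eqref{eq:lyap} becomes
\begin{equation}\label{eq:recursion}
 \big(2\xi^\top D_{t-u}\xi-\partial_u-\mathcal R\big)\sigma=\kappa_u .
\end{equation}
Here $\mathcal R$ is a formal sum of differential operators in $(X,\xi)$, with coefficients smooth in $(u,X)$ and polynomial in $\xi$. Each raises the degree of homogeneity by at most one, and there are finitely many for each change of degree. So \eqref{eq:recursion} has a unique formal solution with terms of degrees $-2,-3,\dots$, obtained by repeated division by $2\xi^\top D_{t-u}\xi$. Each term is rational in $\xi$ and involves finitely many derivatives of $a$ and $\kappa$.

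The equation is invariant under exchanging $x$ and $y$, so every term is even in $\xi$. A homogeneous rational function of odd degree is odd. Hence the terms of odd degree vanish.

Asymptotic summation gives a smooth family of operators with this symbol, whose kernels $\tilde c_u$ solve \eqref{eq:lyap} up to a smooth error. The difference $c-\tilde c$ solves a uniformly parabolic equation on $\T^2$, backwards from $u=t$, with a smooth source and the distribution $-\tilde c_t$ as terminal value. It is therefore smooth at $u=0$. Each step can be carried out smoothly in a parameter and with uniform bounds on compact sets.
\end{proof}

\begin{lemma}\label{lem:difference}
Let $j\ge1$. Suppose that $\kappa'_u-\kappa_u=u^jk+O(u^{j+1})$ and $a'_u-a_u=u^{j-1}w+O(u^j)$. Then $\sigma_i'=\sigma_i$ for $i<j$, and
\begin{equation}\label{eq:difference}
 \sigma'_j-\sigma_j=\frac{(j-1)!}{h^{j+1}}\Big(jk+w\cdot\nabla\kappa_0-\kappa_0\nabla\cdot w-\kappa_0\,\frac{\xi^\top(\Lie_wD_t)\xi}{\xi^\top D_t\xi}\Big).
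\end{equation}
\end{lemma}

\begin{proof}
Let $e$ be the difference of the two formal solutions of \eqref{eq:recursion}. It satisfies
\[
 \big(2\xi^\top D_{t-u}\xi-\partial_u-\mathcal R'\big)e=\kappa'_u-\kappa_u+(\mathcal R'-\mathcal R)\sigma .
\]
Take formal Taylor series in $u$. Give weight $2i+\ell$ to $u^i$ times a symbol of degree $-\ell$. The operator on the left is $h-\partial_u$, which lowers weight by exactly two, plus operators that lower it by at most one.

The operator $\mathcal R'-\mathcal R$ represents $(a'_u-a_u)(x)\cdot\nabla_x+(a'_u-a_u)(y)\cdot\nabla_y$. Its part of lowest weight is $u^{j-1}\big(w\cdot\nabla_X+(\nabla w\,\zeta)\cdot\nabla_\zeta\big)$. So the right side has weight at least $2j$, and its part of weight $2j$ is $u^jk+u^{j-1}S$, where
\[
 S=\big(w\cdot\nabla_X-\nabla\cdot w-\xi^\top\nabla w\,\nabla_\xi\big)\frac{\kappa_0}h
  =\frac1h\Big(w\cdot\nabla\kappa_0-\kappa_0\nabla\cdot w-\kappa_0\frac{\xi^\top(\Lie_wD_t)\xi}{\xi^\top D_t\xi}\Big).
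\]
The part of $e$ of any given weight is a polynomial in $u$, and $h-\partial_u$ is invertible on such polynomials. Hence $e$ has weight at least $2j+2$, and its part of that weight is $(h-\partial_u)^{-1}(u^jk+u^{j-1}S)$. To conclude, note that $(h-\partial_u)^{-1}u^i$ takes the value $i!/h^{i+1}$ at $u=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
If $d\le3$, the order $-2$ is less than $-d/2$, so $C_2\in L^2$. Let $d\ge4$. After subtracting $\sigma_0,\dots,\sigma_{m-1}$ we are left with an operator of order $-2m-2\le-(d+1)/2$, whose kernel is $O(|\zeta|^{(1-d)/2})$. The factor $\rho_t(x)\rho_t(y)$ is smooth and even in $\zeta$, and expanding it gives \eqref{eq:expansion}. The leading term is $p^2b_t\rho_t$ times the Green function of the constant-coefficient operator $-D_t(X):\nabla_\zeta^2$. It is positive, and for $D=I$ it gives the stated $\Gamma_0$.

Now let $D=I$ and $d\ge8$. For the reference pair with zero drift and time-independent weight $\kappa_0$, we have $\mathcal R=\frac12\Delta_X$, so all symbols are radial in $\xi$. Compare $(a,\kappa)$ with this pair by Lemma~\ref{lem:difference}, with $j=1$ and $w=a_0$. Modulo radial terms,
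\[
 \sigma_1=\tfrac12\kappa_0\,|\xi|^{-6}\,\xi^\top\nabla a_0\,\xi .
\]
For a matrix $M$, the Fourier transform of $G_d|\zeta|^{2-d}\,\zeta^\top M\zeta$ is $-8|\xi|^{-6}\xi^\top M\xi$ modulo radial terms. So, up to a radial term of degree $4-d$, the first two terms of $c_0$ are
\[
 \tfrac12\kappa_0\,G_d|\zeta|^{2-d}\big(1-\tfrac18\zeta^\top\nabla a_0\,\zeta\big).
\]
Multiply by $p^2\rho_t(X)^2\big(1+\frac14\zeta^\top\nabla^2\log\rho_t\,\zeta+O(|\zeta|^4)\big)$ and insert $a_0=-v_t+2\nabla\log\rho_t$. The Hessians of $\log\rho_t$ cancel, which gives \eqref{eq:gamma}.
\end{proof}

\begin{lemma}\label{lem:L2}
Suppose that $\rho_t'=\rho_t$. Then $C_2'-C_2\in L^2$ if and only if $\sigma_j'=\sigma_j$ for all $j<m$, and if and only if $\Gamma_j'=\Gamma_j$ for all $j<m$.
\end{lemma}

\begin{proof}
For $d\le3$ all three statements are true. For $d\ge4$, the remainders in the expansions of $c_0$ and $C_2$ are square integrable. If the expansions first differ at $j<m$, the difference of the kernels is $|\zeta|^{2j+2-d}(\varphi(X,\omega)+o(1))$ with $\varphi$ continuous and not identically zero. This is not square integrable, since $4j+4\le d$.
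\end{proof}

\section{Risk of the estimator}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(a)]
\emph{Bias.} Let $r_N\le r\le N^{-1/d}$. We have
\[
 \E U_r=\int H_rC_2+N\int H_r\,C_1\otimes C_1 .
\]
In polar coordinates, the $i$th term of \eqref{eq:expansion} contributes
\[
 r^{2(i-j)}\int\chi(s)s^{2(i-j)-1}\diff s\iint\psi\,\Gamma_i=\Lambda\,\mathbf 1_{i=j}.
\]
The remainder contributes $O(r^{(d-4j-3)/2})$. Next expand $C_1\otimes C_1$ in $\zeta$ up to degree $d-1$. A term of degree $l$ produces the moment $\int\chi(s)s^{i-1}\diff s$ with $i=l+d-2j-2\in[1,2d]$, which vanishes. The Taylor remainder contributes $O(Nr^d\,r^{d-2j-2})$, and $Nr^d\le1$. Hence
\begin{equation}\label{eq:bias}
 |\E U_r-\Lambda|\le Kr^{(d-4j-3)/2}.
\end{equation}

\emph{Variance.} Let $H$ be symmetric with $|H(x,y)|\le\bar H(x-y)$, where $\bar H$ is bounded and supported in $r_N\le|\zeta|\le2N^{-1/d}$. For $V=\sum_{x\ne y\in\eta}H(x,y)$,
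\[
 \Delta_\gamma V=\sum_{x\ne y\in\gamma}H(x,y)+2\sum_{x\in\gamma}\sum_{y\in\eta}H(x,y).
\]
The square of the first sum is at most $|\gamma|^2\sum_{x\ne y\in\gamma}H^2$. By Lemma~\ref{lem:moments}, its $\nu$-integral is at most $K\int H^2C_2$. This is at most $KN\|\bar H\|_2^2$, because $C_2\le Kr_N^{2-d}=KN$ on the support of $H$. For the second sum, fix $x$ and write $\varphi=H(x,\cdot)$. Then
\[
 \E\Big(\sum_{y\in\eta}\varphi(y)\Big)^2=N^2\Big(\int\varphi\,C_1\Big)^2+N\int\Big(\sum_{y\in\gamma}\varphi(y)\Big)^2\nu(\diff\gamma)
 \le KN^2\|\bar H\|_1^2+KN\|\bar H\|_2^2 .
\]
The support of $\bar H$ has volume at most $K/N$, so $N\|\bar H\|_1^2\le K\|\bar H\|_2^2$. Since $\int|\gamma|^2\diff\nu\le K$, (P2) gives $\Var(V/N)\le K\|\bar H\|_2^2$.

For $H_r$ we can take $\|\bar H\|_2^2\le Kr^{d-4j-4}$. With \eqref{eq:bias} and $r=r_N$, this settles the case $d>4j+4$. If $d=4j+4$, we average about $\log N$ kernels supported in disjoint annuli. Then $\|\bar H\|_2^2\le K/\log N$, and the bias is $O(N^{-1/(2d)})$.
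\end{proof}

\section{Contiguity of snapshots}

Fix two models with $\rho_t'=\rho_t$. We interpolate between their clone measures by $\nu_\lambda=(1-\lambda)\nu+\lambda\nu'$, and bound the derivative of $\E_\lambda F$ for an arbitrary measurable $F$ with $|F|\le1$. All constants are independent of $F$ and $\lambda$, and $N$ is large.

For a finite configuration $S$, let $\partial_S=\prod_{x\in S}\Delta_x$. From $1+\Delta_\gamma=\prod_{x\in\gamma}(1+\Delta_x)$ we get
\begin{equation}\label{eq:mobius}
 \Delta_\gamma=\sum_{\emptyset\ne S\subset\gamma}\partial_S,\qquad
 \partial_S=\sum_{\emptyset\ne S'\subset S}(-1)^{|S|-|S'|}\Delta_{S'} .
\end{equation}
Set $T_n(x_1,\dots,x_n)=\E_\lambda\Delta_{x_1}\cdots\Delta_{x_n}F$. The first lemma expresses that $F$ can barely notice extra cells that look like $k$ additional clones.

\begin{lemma}\label{lem:fock}
Let $B_1,\dots,B_k$ be a partition of $\{1,\dots,n\}$. For $\lambda\le1/2$,
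\[
 \int T_n(x)^2\prod_{i=1}^kC_{|B_i|}(x_{B_i})\,\diff x\le KN^{-k}.
\]
For $\lambda\ge1/2$ the same holds with $C'$ in place of $C$. In particular, $\|T_n\|_2^2\le KN^{-n}$ for all $\lambda$.
\end{lemma}

\begin{proof}
Apply the second identity in \eqref{eq:mobius} to each block. This writes $T_n$ as a signed sum of at most $2^n$ terms $\E_\lambda\Delta_{x_{S_1}}\cdots\Delta_{x_{S_k}}F$ with $\emptyset\ne S_i\subset B_i$. In the square of such a term, integrate out the variables in $B_i\setminus S_i$. By Lemma~\ref{lem:moments}, the remaining weight is at most $K\prod_iJ_{|S_i|}(x_{S_i})$. So the integral is at most
\[
 K\int(\E_\lambda\Delta_{\gamma_1}\cdots\Delta_{\gamma_k}F)^2\,\diff\nu^{\otimes k}.
\]
Since $\nu\le2\nu_\lambda$ and $\Var F\le1$, (P1) bounds this by $KN^{-k}$. The case $\lambda\ge1/2$ is symmetric. The last claim uses singleton blocks and $C_1\ge1/K$.
\end{proof}

\subsection{Large groups of cells}

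\begin{lemma}\label{lem:truncate}
With $n_0=8d+8$,
\[
 \frac{\diff}{\diff\lambda}\E_\lambda F=\sum_{n=2}^{n_0-1}\frac N{n!}\int(C_n'-C_n)\,T_n+O(1/N).
\]
\end{lemma}

\begin{proof}
Order the cells of a clone by their genealogical labels. Let $\gamma_{>S}$ be the set of cells that come after all cells of $S$. Grouping the subsets of size at least $n_0$ by their first $n_0$ elements gives
\[
 \Delta_\gamma F(\eta)=\sum_{1\le|S|<n_0}\partial_SF(\eta)+\sum_{|S|=n_0}(\partial_SF)(\eta+\gamma_{>S}).
\]
Insert this in (P3). The first sum gives the stated terms, and the term $n=1$ vanishes because $C_1'=C_1$. It remains to show that
\begin{equation}\label{eq:remainder}
 \int\sum_{|S|=n_0}\big|\E_\lambda(\partial_SF)(\eta+\gamma_{>S})\big|\,\nu(\diff\gamma)\le KN^{-2}.
\end{equation}
The same proof applies to $\nu'$.

Let $\tau=N^{-1/d}$. Call a recorded cell \emph{old} if it was born before $t-\tau$. Condition on the history up to $t-\tau$, on which cells are old, and on the subsequent histories of all other cells. The final states of the old cells are then independent. Each has a density given by a killed transition density divided by a survival probability of at least $1/K$. This density is at most $K\tau^{-d/2}=KN^{1/2}$.

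Suppose that $S$ contains eight old cells, with states $x_1,\dots,x_8$. Condition also on the states of all other cells. The expectation in \eqref{eq:remainder} then has the form $\E_\lambda\Delta_{x_1}\cdots\Delta_{x_8}\tilde F$, for a fixed function $\tilde F$ bounded by $2^{n_0}$. By Lemma~\ref{lem:fock}, its conditional second moment is at most $KN^4N^{-8}$. Such sets contribute at most $KN^{-2}\int|\gamma|^{n_0}\diff\nu$ in total. All moments of the number of descendants of a founder are finite, by comparison with a Yule process.

Otherwise $S$ contains more than $8d$ cells born after $t-\tau$. So at least $4d$ divisions occur in $[t-\tau,t]$. Given that $l$ cells are alive at $t-\tau$, this has probability at most $((l+4d)\|b\|_\infty\tau)^{4d}$. Its $\nu$-measure is thus at most $KN^{-4}$. The sum in \eqref{eq:remainder} never exceeds $(2|\gamma|)^{n_0}$, so the Cauchy-Schwarz inequality bounds the contribution of these sets by $KN^{-2}$.
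\end{proof}

\subsection{Groups of three or more cells}

\begin{lemma}\label{lem:higher}
Let $j\ge0$ and $0<\epsilon\le1$. Suppose that for all $u\in[0,t]$,
\begin{equation}\label{eq:close}
 \|\kappa'_u-\kappa_u\|_\infty\le K\epsilon u^j,\qquad\|a'_u-a_u\|_{C^1}\le K\epsilon u^{(j-1)_+}.
\end{equation}
Then $N\big|\int(C_n'-C_n)T_n\big|\le K\epsilon R_{N,j}$ for $3\le n<n_0$, where $K$ does not depend on $\epsilon$ and
\[
 R_{N,j}=\begin{cases}N^{-1/2}(\log N)^{n_0},&d\le4,\\[2pt] r_N\int_{r_N^2}^tu^{j-1/2-d/4}\,\diff u,&d\ge5.\end{cases}
\]
Moreover, $R_{N,m}\to0$, and $R_{N,j}\le K/\delta_{N,j}$ for $j<m$.
\end{lemma}

\begin{proof}
By symmetry assume $\lambda\le1/2$. By Proposition~\ref{prop:tree} it suffices to treat one ranked tree. Write $f_u=f_{\tree,u}$ and $\alpha=(j-1/2)_+$.

\emph{Step 1: fixed merger times.} We claim that
\begin{equation}\label{eq:chi}
 \int\frac{(f_u'-f_u)^2}{f_u}\,\diff x\le K\epsilon^2u_{n-1}^{2\alpha}.
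\end{equation}
Apply the Feynman-Kac formula on each edge to
\[
 A^*=D:\nabla^2+(2\nabla\cdot D-a)\cdot\nabla+(\nabla^2:D-\nabla\cdot a).
\]
It shows that $f_u$ is the density of the leaves under a measure $W\mathbb P$. Under $\mathbb P$ the root is uniform on $\T$, and the edges carry conditionally independent diffusions with diffusivity $D$ and drift $2\nabla\cdot D-a$, run from parent to child. The weight is
\[
 W=\prod_{\text{leaves}}p\rho_t\prod_{\text{mergers}}\kappa\;\exp\Big(\int_{\text{edges}}(\nabla^2:D-\nabla\cdot a)\Big).
\]
It is bounded above and below. The total edge length is at most $nu_{n-1}$, so \eqref{eq:close} gives $|W'/W-1|\le K\epsilon u_{n-1}^j$. The two models share $D$. By Girsanov's theorem, $Z=\diff\mathbb P'/\diff\mathbb P$ satisfies
\[
 \E(Z-1)^2\le\exp\Big(K\int_0^{u_{n-1}}\|a'_r-a_r\|_\infty^2\,\diff r\Big)-1\le K\epsilon^2u_{n-1}^{2\alpha}.
\]
Hence $\E[W(ZW'/W-1)^2]\le K\epsilon^2u_{n-1}^{2\alpha}$. Conditioning on the leaves and using Jensen's inequality proves \eqref{eq:chi}.

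\emph{Step 2: cutting the tree.} Let $\tau=1/N$ if $d\le4$, and $\tau=r_N^2$ if $d\ge5$. There are only $n-1$ merger times, so for some $\tau'\in\{\tau,2\tau,\dots,2^{n-1}\tau\}$ none of them lies in $(\tau',2\tau']$. It suffices to fix $\tau'$ and $k\in\{1,\dots,n\}$, and to bound $N\iint|T_n||f_u'-f_u|\,\diff x\,\diff u$ over the region where
\[
 u_1,\dots,u_{n-k}\le\tau',\qquad u_{n-k+1},\dots,u_{n-1}>2\tau' .
\]
Write $u^-=(u_1,\dots,u_{n-k})$. These recent mergers partition the leaves into blocks $B_1,\dots,B_k$.

Use the Chapman-Kolmogorov equation to insert the positions $y_1,\dots,y_k$ of the $k$ lineages at $u=\tau'$. The part of \eqref{eq:tree} beyond $\tau'$ is a tree integral with leaves $y_i$. It is at most $K\prod_{i>n-k}u_i^{-d/2}$, uniformly in $y$. Indeed, at its first merger we can bound $\kappa$ by $K$ and one of the two leaf edges by $K(u_i-\tau')^{-d/2}\le Ku_i^{-d/2}$. Integrating out that vertex leaves a tree with one leaf fewer, and we repeat. The $y_i$ then integrate out, which leaves one tree term for each block. Therefore
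\[
 \int f_u(x)\,\diff u^-\le K\prod_{i>n-k}u_i^{-d/2}\prod_{l=1}^kC_{|B_l|}(x_{B_l}).
\]
By Lemma~\ref{lem:fock},
\begin{equation}\label{eq:cut}
 \iint T_n^2f_u\,\diff x\,\diff u^-\le KN^{-k}\prod_{i>n-k}u_i^{-d/2}.
\end{equation}

\emph{Step 3: integrating the times.} Apply the Cauchy-Schwarz inequality in $(x,u^-)$, using \eqref{eq:chi} and \eqref{eq:cut}. The range of $u^-$ has volume at most $K\tau^{n-k}$. After integration over the remaining times, the contribution of the region is at most
\begin{align*}
 &K\epsilon\,N^{1/2}\,\tau^{(n-1)/2+\alpha}&&\text{if }k=1,\\
 &K\epsilon\,\tau^{(n-k)/2}\Big(N^{-1/2}\int_\tau^tu^{-d/4}\diff u\Big)^{k-2}\int_\tau^tu^{\alpha-d/4}\diff u&&\text{if }k\ge2 .
\end{align*}
If $d\le4$, both are at most $K\epsilon N^{1-n/2}(\log N)^n$. If $d\ge5$, then $N^{-1/2}=\tau^{d/4-1/2}$, so the bracket is at most $K\tau^{1/2}$. Both bounds are then at most
\[
 K\epsilon\,\tau^{(n-2)/2}\int_\tau^tu^{\alpha-d/4}\diff u ,
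\]
where for $k=1$ we use $\tau^{1+\alpha-d/4}\le K\int_\tau^{2\tau}u^{\alpha-d/4}\diff u$. Since $n\ge3$ and $u^\alpha\le Ku^{j-1/2}$, the first claim follows.

The claims on $R_{N,j}$ are clear for $d\le4$, so let $d\ge5$. For $j=m$ the exponent $j-1/2-d/4$ is at least $-5/4$, which gives $R_{N,m}\le K\tau^{1/4}$. For $j<m$ it is at most $-3/2$, which gives $R_{N,j}\le K\tau^{j+1-d/4}\le K/\delta_{N,j}$.
\end{proof}

\subsection{Pairs}

\begin{lemma}\label{lem:pairs}
Let $f\in L^2(\T^2)$ be symmetric. There are a constant $K$ and a sequence $e_N\to0$, both depending on $f$, with the following property. If $F$ is an indicator and $\pi=\E_\lambda F$, then
\[
 N\Big|\int f\,T_2\Big|\le K\pi\log(e/\pi)+e_N .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:moments}, $J_1$ and $J_1'$ are at least some constant $\beta>0$. So for every $\lambda$, the snapshot is the sum of a Poisson process $\eta_0$ of constant intensity $\beta N$ and an independent remainder. Let $Y_N=I_2(f)/(\beta N)$, computed from $\eta_0$. Conditioning on the remainder and using (P4) gives $\beta N\int fT_2=\E_\lambda[FY_N]$.

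The law of $Y_N$ does not depend on $\lambda$, and its limit is classical \cite{dynkin}. Write $f=\sum_is_i\varphi_i\otimes\varphi_i$ with orthonormal $\varphi_i$ and $\sum s_i^2<\infty$. We have $I_2(\varphi\otimes\varphi)=I_1(\varphi)^2-\sum_{x\in\eta_0}\varphi(x)^2$, where $I_1$ is the compensated single integral. The central limit theorem and the law of large numbers apply to any finite number of terms, and (P4) bounds the tail uniformly in $N$. Hence $Y_N$ converges in law to $Y=\sum_is_i(Z_i^2-1)$, with independent standard normal $Z_i$.

The $Y_N$ are bounded in $L^2$, so they also converge in $1$-Wasserstein distance. Let $e_N$ be that distance. From $\E e^{s(Z_1^2-1)}\le e^{2s^2}$ for $|s|\le1/4$, we get $\E(|Y|-y)_+\le Ke^{-y/K}$. For every $y\ge0$,
\[
 |\E_\lambda FY_N|\le y\pi+\E(|Y_N|-y)_+\le y\pi+Ke^{-y/K}+e_N .
\]
Take $y=K\log(1/\pi)$ and divide by $\beta$. If $\pi=0$, the left side vanishes.
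\end{proof}

\begin{proposition}\label{prop:contiguous}
Two models that match to order $m$ at $t$ are contiguous at $t$.
\end{proposition}

\begin{proof}
Lemmas~\ref{lem:difference} and~\ref{lem:L2} give $C_2'-C_2\in L^2$. By smoothness, \eqref{eq:close} holds with $j=m$ and $\epsilon=1$. Let $A_N$ be any events, and let $\pi_N(\lambda)=\E_\lambda\mathbf 1_{A_N}$. Lemmas~\ref{lem:truncate}, \ref{lem:higher} and~\ref{lem:pairs} give positive numbers $e_N\to0$ such that
\[
 \Big|\frac{\diff\pi_N}{\diff\lambda}\Big|\le K\pi_N\log(e/\pi_N)+e_N,
 \qquad\text{and hence}\qquad
 \bigg|\int_{\pi_N(0)}^{\pi_N(1)}\frac{\diff s}{Ks\log(e/s)+e_N}\bigg|\le1 .
\]
Suppose that, along a subsequence, one endpoint tends to $0$ while the other stays above some $c>0$. Fatou's lemma then gives $\int_0^c\diff s/(s\log(e/s))\le K$. This is impossible, since the integral diverges.
\end{proof}

\section{Proofs of the main results}\label{app:main}

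\begin{proof}[Proof of Theorem~\ref{thm:class}]
A change of frame preserves the law of the snapshot, so (iv) implies (i) by Proposition~\ref{prop:contiguous}. Clearly (i) implies (ii).

Suppose that (iii) fails. For continuous $\varphi$, the statistic $N^{-1}\sum_{x\in\eta}\varphi(x)$ has mean $p\int\varphi\rho_t$ and variance $O(1/N)$. This separates the models if $\rho_t'\ne\rho_t$. Otherwise Lemma~\ref{lem:L2} gives $j<m$ with $\Gamma_j'\ne\Gamma_j$. Theorem~\ref{thm:rates}(a) with $\psi=\Gamma_j'-\Gamma_j$ then separates them. So (ii) implies (iii).

Assume (iii), so that $\sigma_j'=\sigma_j$ for $j<m$. The models match to order $0$. If $m\ge1$, then $\sigma_0'=\sigma_0$ gives $\kappa_0'=\kappa_0$, so they match to order $1$. Suppose inductively that they match to order $j$, where $1\le j<m$. Define $k$ and $w$ as in Lemma~\ref{lem:difference}. The bracket in \eqref{eq:difference} vanishes for all $\xi$, so $w$ is a conformal field of $D_t$. By rigidity, its flow $\Phi_r$ preserves every $D_s$.

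Apply the change of frame $\phi_{t-u}=\Phi_{-u^j/j}$ to $\theta'$. By \eqref{eq:reverse}, it maps an ancestral lineage $Y_u$ to $\phi_{t-u}(Y_u)$. By It\^o's formula, it changes $a_u'$ by $-u^{j-1}w+O(u^j)$. It changes $\kappa_u'$ by $O(u^j)$, and it leaves $\rho_t'$ and $C_2'$ unchanged. The new pair satisfies the hypotheses of Lemma~\ref{lem:difference} with $w=0$. Then \eqref{eq:difference} forces $k=0$, so the new pair matches to order $j+1$. Changes of frame can be composed, and (iv) follows.
\end{proof}

\paragraph{Diffusivities that do not depend on $x$}
Let $d\ge2$ and let $w$ be conformal. A Fourier coefficient $\hat w$ at a frequency $\xi\ne0$ satisfies $\hat w(D\xi)^\top+(D\xi)\hat w^\top=cD$ for a scalar $c$. Testing on a vector orthogonal to $D\xi$ gives $c=0$, and then $\hat w=0$. So $w$ is constant and $D$ is rigid.

An isometry of a flat torus is affine with an integer linear part. By continuity, the changes of frame are therefore the translations $x\mapsto x+z_u$ with $z_0=0$. Suppose that $\rho_t'=\rho_t$ and $b_t'=b_t$. Matching to order $2$ in such a frame means that $v_t'-v_t$ equals the constant $\dot z_0$, and that $\partial_u\kappa'-\dot z_0\cdot\nabla\kappa'=\partial_u\kappa$ at $u=0$. The second condition says that $(\partial_t+v\cdot\nabla)\log(b/\rho)$ is the same in both models at time $t$. By \eqref{eq:fp},
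\[
 (\partial_t+v\cdot\nabla)\log\rho=\rho^{-1}D:\nabla^2\rho-\nabla\cdot v+g .
\]
This gives the third row of Table~\ref{tab:main}.

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
(a) Suppose that $\rho_t$, $\sigma_0$ and $\sigma_1$ agree in the two models for a dense set of times. By continuity, $\rho'=\rho$ and $b'=b$ at all times, and so $\kappa'=\kappa$. Apply Lemma~\ref{lem:difference} with $j=1$, $k=0$ and $w=v_t-v_t'$. It gives
\[
 \kappa_0\,\Lie_wD_t=(w\cdot\nabla\kappa_0-\kappa_0\nabla\cdot w)\,D_t .
\]
Since $M_t=2D_t/\kappa_0$, this is \eqref{eq:symmetry}. It holds for a dense set of times, and hence for all times. Asymmetry and continuity give $v'=v$. Then \eqref{eq:fp} gives $g'=g$, so $\theta'=\theta$.

Thus, if $\theta'\ne\theta$, there is an open interval at each time of which one of $\rho_t$, $\sigma_0$, $\sigma_1$ differs. These are determined by $(C_1,C_2)$, which proves the first claim. If $d\ge8$, then $m\ge2$, and Lemma~\ref{lem:L2} shows that condition (iii) of Theorem~\ref{thm:class} fails at those times. So the models are separated there. This implication did not use rigidity.

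(b) Keep $\rho_0$ and $b$, and set $v'=v+\epsilon w$ and $\mu'=\mu-\epsilon\rho^{-1}\nabla\cdot(\rho w)$. If $\mu>0$, this is a model for small $\epsilon$. If $w$ is a constant vector divided by $\rho$, then $\mu'=\mu$, so it is always a model. The density $\rho$ solves \eqref{eq:fp} for both models. They therefore match to order $1\ge m$ at every $t>0$, and Proposition~\ref{prop:contiguous} applies. At $t=0$ their snapshots have the same law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(b)]
Take $\theta=\theta_0$ and $\theta'=\theta_\epsilon$. Smoothness of the family gives \eqref{eq:close}. By Lemmas~\ref{lem:symbol} and~\ref{lem:difference}, the operators $(c_0'-c_0)/\epsilon$ form a bounded family of order $-2j-2$. Hence $|C_2'-C_2|\le K\epsilon|\zeta|^{2j+2-d}$, where $|\zeta|$ is the distance on $\T$. Near the diagonal, $C_2$ and $C_2'$ are at least $|\zeta|^{2-d}/K$.

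Split the pair term at $|\zeta|=r_N$. Apply the Cauchy-Schwarz inequality and Lemma~\ref{lem:fock}, with two blocks outside and one block inside. This gives
\[
 N\int|C_2'-C_2||T_2|
 \le K\epsilon\Big(\int_{|\zeta|>r_N}|\zeta|^{4j+4-2d}\Big)^{1/2}
   +K\epsilon N^{1/2}\Big(\int_{|\zeta|\le r_N}|\zeta|^{4j+2-d}\Big)^{1/2}
 \le\frac{K\epsilon}{\delta_{N,j}}.
\]
Combine this with Lemmas~\ref{lem:truncate} and~\ref{lem:higher}, and integrate over $\lambda$. The total variation distance between the two snapshot laws is at most $K\epsilon/\delta_{N,j}+K/N$. For $\epsilon=c\,\delta_{N,j}$ with $c$ small, it is at most $1/2$. The two values of $\Lambda$ then differ by at least $\delta_{N,j}/K$, and Le Cam's two-point inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:est}]
List the functionals $\int\varphi\rho_t$ and $\iint\psi\,\Gamma_j$, $j<m$, as $L_1,L_2,\dots$, with $\varphi$ and $\psi$ in countable dense sets. For (c), include all positive times of the dense sequence. Each $L_i$ is continuous on $\Theta$. It has a uniformly consistent estimator $\widehat L_i$, which we set to zero while its time is unobserved.

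Let $\widehat\theta$ minimise $\sum_i2^{-i}\min(1,|\widehat L_i-L_i(\cdot)|)$, to within $1/N$, over a countable dense subset of $\Theta$. By the triangle inequality,
\[
 \varrho(\widehat\theta,\theta):=\sum_i2^{-i}\min\big(1,|L_i(\widehat\theta)-L_i(\theta)|\big)\longrightarrow0
\]
in probability, uniformly on $\Theta$. By compactness, the same holds for any continuous loss on $\Theta^2$ that vanishes wherever $\varrho$ does.

If $\varrho(\theta',\theta)=0$, then $\rho_t'=\rho_t$, and $\sigma_j'=\sigma_j$ for $j<m$ by Lemma~\ref{lem:L2}. For $d\ge4$ this gives $b_t'=b_t$. For $d\ge8$, formula \eqref{eq:difference} shows in addition that $v_t'-v_t$ is conformal. In case (c), the proof of Theorem~\ref{thm:ident}(a) gives $\theta'=\theta$. So the $C^k$ losses in (a), (b) and (c) all vanish where $\varrho$ does.
\end{proof}

\end{document}
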